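# A Tight Problem-Dependent Regret Bound for Model-Free Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) under the exponential utility, with $S$ states, $A$ actions, horizon $H$, $K$ episodes and risk parameter $\beta$. Hu and Leung (2023) bound the regret through two per-step statistics, a coefficient of variation $c_h$ and a maximal likelihood ratio $\lambda_h$. They ask whether the second is needed. We give a model-free algorithm whose regret has leading term
$$\tilde O\Big(\frac{\sqrt{SAK}}{|\beta|}\sum_{h}c_h\prod_{i<h}\sqrt{1+c_i^2}\Big).$$
This term does not involve $\lambda_h$, and its product is at most the square root of their factor $\prod_{i<h}\lambda_i$. We prove a matching lower bound over a wide range of parameters. Both results follow from a finer statistic $\Gamma$, which depends only on near-optimal policies and can be exponentially smaller still. For every $K$, the regret is $\tilde O(\Gamma\sqrt K/|\beta|)$ plus a term that is polylogarithmic in $K$ and has the optimal exponential order $e^{|\beta|H}$. The leading term is optimal up to a logarithm in every neighbourhood of every Markov reward chain.

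## 1 INTRODUCTION

An agent that cares about the spread of its total reward $R$, as well as the mean, can maximize the exponential-utility objective of Howard and Matheson (1972),
$$V^\pi=\frac1\beta\ln\mathbb E_\pi\big[e^{\beta R}\big].$$
A positive $\beta$ favours risk and a negative $\beta$ penalizes it. In an unknown Markov decision process (MDP), the worst-case regret for this objective is exponential in $|\beta|H$ (Fei et al., 2020). It is therefore useful to know which features of an MDP cause this cost.

Hu and Leung (2023) give a problem-dependent answer for a model-free algorithm. For sufficiently large $T=KH$, their Theorem 1 bounds the regret by the smaller of
$$\tilde O\Big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{HSAT}\Big)\quad\text{and}\quad\tilde O\Big(\frac{\max_h\Lambda_{h-1}c_h}{|\beta|}\sqrt{\max\{SA,H\}HT}\Big).\tag{1}$$
Here $c_h$ is the largest coefficient of variation of the optimal exponential value across a transition at step $h$. The factor $\Lambda_{h-1}=\prod_{i<h}\lambda_i$ is a product of maximal likelihood ratios. Their lower bound is linear in $\max_hc_h$, and they leave open whether the $\lambda_i$ are necessary.

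The factor $\Lambda_{h-1}$ arises because their recursion replaces a likelihood ratio by its maximum at each step. The ratio has mean one, so one would rather average it over the paths leading to a given state. This requires expanding the error along a single policy. In Q-learning, however, the current error depends on estimates from earlier episodes, when other policies were in use.

We remove this obstacle by freezing the dominant part of the statistical error during each of logarithmically many epochs. Within an epoch, Q-learning tracks the solution of a fixed perturbed Bellman equation, and its total tracking error is polylogarithmic in $K$. The frozen error can then be expanded along the current policy.

Our contributions are as follows.

1. Theorem 1 bounds the regret for every $K$ and both signs of $\beta$. Its leading term is $\tilde O(\Gamma_\varepsilon\sqrt K/|\beta|)$, where $\Gamma_\varepsilon$ is defined in (3). By Corollary 1.1, this improves both expressions in (1) and eliminates $\lambda_h$.

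2. Theorem 2 gives a matching lower bound around every Markov reward chain. Corollary 2.1 deduces the minimax regret for prescribed $c_h$ or prescribed $\lambda_h$. This answers the question of Hu and Leung: $\lambda_h$ can be removed, but the product $\prod_{i<h}\sqrt{1+c_i^2}$ must take the place of $\Lambda_{h-1}$.

3. Theorem 3 shows that the exponential order of our additive term is unavoidable, even when every $c_h$ is zero.

### 1.1 Related Works

Regret analysis for the exponential utility begins with Fei et al. (2020). Fei et al. (2021) introduce the exponential Bellman equation into the analysis, and we use a rescaled form of it. Fei and Xu (2022) give gap-dependent bounds. Liang and Luo (2022) and Xu et al. (2023) give further worst-case upper and lower bounds.

Essakine and Vernade (2026) close the exponential gap for best-policy identification with a model-based algorithm. Bahrami et al. (2026) do so for discounted MDPs with a generative model. The analysis of Essakine and Vernade is the closest to ours after that of Hu and Leung. It is governed by
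$$\chi^2(\pi)=\mathrm{Var}_\pi(e^{\beta R})/(\mathbb E_\pi e^{\beta R})^2,$$
the divergence between the exponentially tilted and the actual law of a trajectory. Our statistic uses only the state-action marginals of these laws, which can save an exponential factor. Replacing trajectory weights by marginal weights is an idea from off-policy evaluation (Liu et al., 2018; Xie et al., 2019).

In risk-neutral RL, Zanette and Brunskill (2019) prove variance-dependent bounds for a model-based method. Our algorithm builds on optimistic Q-learning (Jin et al., 2018) and the reference-advantage decomposition (Sidford et al., 2018; Zhang et al., 2020). The stage schedule is that of Zhang et al. (2020), and the doubling rule for epochs goes back to Jaksch et al. (2010). Zhou et al. (2023) update the reference repeatedly and obtain a variance-dependent model-free bound with a $K^{1/4}$ remainder. We add time-stamped references, restarts, and the comparison with a frozen Bellman equation.

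## 2 PRELIMINARIES

### 2.1 Episodic MDP

Let $H\ge2$. We write $x=(h,s,a)$ for a step-state-action triple, $\mathcal X$ for the set of triples, and $\mathcal X_h$ for those with step $h$. Each $x$ has a deterministic reward $r(x)\in[0,1]$ and a next-state distribution $P_x$, both unknown. The mean and variance of a function $f$ under $P_x$ are $P_xf$ and $\mathbb V_xf$. If $f$ has a step index, these refer to $f_{h+1}$.

Every episode starts in the same state $s_1$, which we omit from values at step 1. Accordingly, put $S_1=1$ and $S_h=S$ for $h\ge2$. A policy is always deterministic and Markov. Before episode $k$, the agent chooses a policy $\pi^k$ from its past observations, possibly at random. This is the protocol of Hu and Leung (2023). The symbol $\lesssim$ hides absolute constants only, and $\tilde O$ also hides logarithms.

### 2.2 Risk-sensitive Reinforcement Learning

The value of a policy is $V_h^\pi(s)=\beta^{-1}\ln\mathbb E_\pi[e^{\beta\sum_{i\ge h}r(x_i)}\mid s_h=s]$. The optimal values satisfy
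$$Q^*(x)=r(x)+\beta^{-1}\ln P_xe^{\beta V^*},\qquad V_h^*(s)=\max_aQ^*(h,s,a),\qquad V^*_{H+1}=0.$$
The regret is $\mathrm{Regret}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})$.

**Rescaled values.** With $\beta^+=\max\{\beta,0\}$, define
$$\gamma(x)=e^{\beta r(x)-\beta^+}\le1,\qquad Z_h^\pi=e^{\beta V_h^\pi-\beta^+(H-h+1)},\qquad U_h^\pi=\mathrm{sgn}(\beta)Z_h^\pi.$$
Define $Z^*$ and $U^*$ likewise. For either sign of $\beta$, $U$ is increasing in $V$, and
$$U_h^\pi(s)=\gamma(x)P_xU^\pi\ \text{ at }x=(h,s,\pi_h(s)),\qquad U_h^*(s)=\max_aW^*(h,s,a),\tag{2}$$
where $W^*(x)=\gamma(x)P_xU^*$. Let $B=1-e^{-|\beta|H}$. All $Z$-values lie in $[1-B,1]$. All values of $U^\pi$ and $W^*$ lie in $[u^-,u^+]:=\mathrm{sgn}(\beta)\cdot[1-B,1]$, an interval of length $B$.

**Per-step statistics.** For $x\in\mathcal X_h$, let
$$\ell_x(s')=\frac{Z^*_{h+1}(s')}{P_xZ^*},\qquad c(x)=\sqrt{\mathbb V_x\ell_x}.$$
Define
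$$c_h=\max_{x\in\mathcal X_h}c(x),\qquad\lambda_h=\max_{\pi,\ x\in\mathcal X_h,\ s':P_x(s')>0}\frac{Z_{h+1}^\pi(s')}{P_xZ^\pi}.$$
Hu and Leung write $c^*_{v,h+1}$ and $\lambda_{h+1}$ for these quantities. Note that $c_H=0$. Since $P_x\ell_x=1$, we have $P_x\ell_x^2\le\lambda_h$, and hence $1+c_h^2\le\lambda_h$.

**The statistic $\Gamma_\varepsilon$.** Along a trajectory, define
$$L_h=\prod_{i<h}\ell_{x_i}(s_{i+1}),\qquad D_h=\sum_{i\le h}\big(V_i^*(s_i)-Q^*(x_i)\big).$$
Under any policy, $L_h$ is a martingale with mean one, and the accumulated gap $D_h$ is nonnegative and nondecreasing. Put
$$d^\pi(x)=\mathbb P_\pi(x_h=x),\qquad\omega^\pi(x)=\mathbb E_\pi\big[L_h\mathbb I[D_h\le\varepsilon]\,\big|\,x_h=x\big],\qquad v^\pi(x)=d^\pi(x)\,\omega^\pi(x)^2c(x)^2,$$
with $v^\pi(x)=0$ if $d^\pi(x)=0$. The weight $\omega^\pi(x)$ compares the importance of $x$ for the objective with the frequency at which $x$ is seen. Let $\Pi_\varepsilon=\{\pi:V_1^\pi\ge V_1^*-\varepsilon\}$, and define
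$$\Gamma_\varepsilon=\max_\nu\sum_{x\in\mathcal X}\sqrt{\mathbb E_{\pi\sim\nu}\,v^\pi(x)},\tag{3}$$
where $\nu$ ranges over distributions on $\Pi_\varepsilon$.

## 3 THE RESTARTED ADVANTAGE ALGORITHM FOR RISK-SENSITIVE RL

The algorithm keeps an estimate $W(x)$ of $W^*(x)$. It sets $U_h(s)=\max_aW(h,s,a)$ and $U_{H+1}=\mathrm{sgn}\,\beta$. For a failure probability $p\in(0,1)$, let
$$\iota=\ln(20SAHK^2/p),\qquad\eta=1/(2HB).$$

**References.** At visits $1,2,4,\dots$ to $(h,s)$, the current $U_h(s)$ is archived together with the episode number. The reference $U_h^{\mathrm{ref},t}(s)$ is the last value archived strictly before episode $t$, or $u^+$ if there is none. We set $U^{\mathrm{ref},t}_{H+1}=\mathrm{sgn}\,\beta$. A single time stamp $t$ thus specifies an entire reference function.

**Blocks and epochs.** For $j\ge0$, block $j$ of $x$ consists of its visits numbered $2^j,\dots,2^{j+1}-1$. A block is used to estimate the mean of one fixed reference. An epoch ends after any episode in which some block is completed.

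**Stages.** Within each epoch, the visits to $x$ are divided into stages of lengths $m_1=H$ and $m_{i+1}=\lfloor(1+1/H)m_i\rfloor$. A stage is used to estimate the mean difference between the reference and the current value. Its bonus is
$$b(g_1,\dots,g_m)=\min\Big\{B\sqrt{\frac\iota m},\ \ \frac\eta m\sum_{i=1}^mg_i^2+\frac{\iota}{\eta m}\Big\}.$$

**Algorithm 1 (Restarted Advantage).** Initialize $W(x)=\mu(x)=u^+$ and $t(x)=1$ for all $x$. In episode $k$, for $h=1,\dots,H$:

1. Take $a_h\in\arg\max_aW(h,s_h,a)$, breaking ties in a fixed order. Put $x=(h,s_h,a_h)$, and observe $r(x)$ and $s_{h+1}$.
2. If the number of this visit to $(h,s_h)$ is a power of two, archive $(k,U_h(s_h))$.
3. Add the sample $U_{h+1}^{\mathrm{ref},t(x)}(s_{h+1})-U_{h+1}(s_{h+1})$ to the current stage of $x$. If the stage is now complete, with samples $g_1,\dots,g_m$, set
$$y=\mu(x)-\frac1m\sum_ig_i+b(g_1,\dots,g_m),\qquad W(x)\leftarrow\max\{u^-,\min\{W(x),\gamma(x)y\}\}.$$
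4. Add the sample $U_{h+1}^{\mathrm{ref},t'}(s_{h+1})$ to the current block of $x$, where $t'$ is the episode of the block's first visit. If the block is now complete, with size $n$, mean $\hat f$ and unbiased sample variance $\hat{\mathbb V}$ (zero if $n=1$), set
$$\mu(x)\leftarrow\hat f+\sqrt{2\hat{\mathbb V}\iota/n}+4B\iota/n,\qquad t(x)\leftarrow t'.$$

When an epoch ends, discard all unfinished stages and restart every stage schedule at $m_1$.

Stages and blocks need only counts, sums and sums of squares. The algorithm therefore stores $O(SAH+SH\log K)$ numbers.

A superscript $k$ denotes a quantity at the start of episode $k$. The policy $\pi^k$ is greedy for $W^k$, and $W^k$ is nonincreasing in $k$. Write $d^k=d^{\pi^k}$, and let $n^k(x)$ be one plus the number of earlier visits to $x$. For $x\in\mathcal X_h$, put
$$f_x^k=U_{h+1}^{\mathrm{ref},t^k(x)},\qquad\theta^k(x)=\mu^k(x)-P_xf_x^k.$$
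Both are constant during an epoch. If the epoch containing $k$ starts at episode $k_0$, its *frozen Bellman equation* is
$$\bar W^k(x)=\min\big\{W^{k_0}(x),\ \gamma(x)\big(P_x\bar U^k+\theta^k(x)\big)\big\},\qquad\bar U_h^k(s)=\max_a\bar W^k(h,s,a),\tag{4}$$
with $\bar U^k_{H+1}=\mathrm{sgn}\,\beta$. This equation is used only in the analysis.

Let $\Theta=(SAH\iota)^2$. The following lemmas hold together on an event of probability at least $1-p$. They are proved in Appendices A–C.

**Lemma 1 (Optimism).** *For all $k$ and $x$, we have $W^*(x)\le\bar W^k(x)\le W^k(x)$ and*
$$0\le\theta^k(x)\le6\sqrt{\frac{\iota\,\mathbb V_xf_x^k}{n^k(x)}}+\frac{32B\iota}{n^k(x)}.$$
*Moreover, $\sum_kd^k(x)/n^k(x)\le4\iota$ for every $x$.*

**Lemma 2 (Reference error).** *Let $w^k(x)=P_x(f_x^k-U^*_{h+1})^2$ and $\zeta_h^k=(f^k_{x_h^k}-U^*_{h+1})(s_{h+1}^k)^2$. For every $h$,*
$$\sum_k\zeta_h^k+\sum_k\sum_{x\in\mathcal X_h}d^k(x)w^k(x)\lesssim B^2H^2\iota\Theta.$$

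**Lemma 3 (Tracking error).** *Let $\psi^k=W^k-\bar W^k$. Then $\sum_k\sum_xd^k(x)\psi^k(x)\lesssim BH^3\iota\Theta$.*

## 4 REGRET ANALYSIS

We work on the event of Lemmas 1–3 and fix $0<\varepsilon\le\varepsilon_0:=\min\{H-1,1/|\beta|\}$. For $x\in\mathcal X_h$, define
$$q^\pi(x)=\mathbb E_\pi\big[\gamma(x_1)\cdots\gamma(x_h)\mathbb I[x_h=x]\big]\le d^\pi(x),\qquad\Delta^\pi=U_1^*-U_1^\pi=|Z_1^*-Z_1^\pi|.$$
We abbreviate the superscript $\pi^k$ to $k$ in $q$, $v$ and $\Delta$.

**Step 1: expansion along one policy.** Equation (4) and Lemma 1 give
$$W^k(x)\le\gamma(x)\big(P_xU^k+\theta^k(x)\big)+\psi^k(x).$$
Subtract the Bellman equation (2) of $\pi^k$ and iterate over the steps. Since $\gamma\le1$ and $\psi^k\ge0$,
$$\Delta^k\le U_1^k-U_1^{\pi^k}\le\sum_xq^k(x)\theta^k(x)+\sum_xd^k(x)\psi^k(x).$$
In the bound on $\theta^k$, use $\sqrt{\mathbb V_xf_x^k}\le\sqrt{\mathbb V_xZ^*}+\sqrt{w^k(x)}$ and $6\sqrt{w\iota/n}\le3w/B+3B\iota/n$. This gives
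$$\Delta^k\le6\sum_xq^k(x)\sqrt{\frac{\iota\,\mathbb V_xZ^*}{n^k(x)}}+\xi^k,\qquad\xi^k:=\sum_xd^k(x)\Big(\psi^k(x)+\frac{3w^k(x)}B+\frac{35B\iota}{n^k(x)}\Big).\tag{5}$$
By Lemmas 1–3, $\xi^k\ge0$ and $\sum_k\xi^k\lesssim BH^3\iota\Theta$.

**Step 2: restriction to near-optimal behaviour.** At each step,
$$\gamma(x_i)P_{x_i}Z^*=Z_i^*(s_i)\,e^{-\beta(V_i^*(s_i)-Q^*(x_i))}.$$
Multiplying over $i\le h$ yields
$$\gamma(x_1)\cdots\gamma(x_h)\,P_{x_h}Z^*=Z_1^*L_he^{-\beta D_h}.\tag{6}$$
At $h=H$, this gives $Z_1^\pi=Z_1^*\,\mathbb E_\pi[L_He^{-\beta D_H}]$. The sign of $1-e^{-\beta D_H}$ is fixed, $D_h\le D_H$, and $L$ is a martingale. Therefore
$$\Delta^\pi\ge Z_1^*\,\mathbb E_\pi\big[L_h|1-e^{-\beta D_h}|\big]\quad\text{for every }h.\tag{7}$$

Split $q^\pi=q^\pi_{\rm in}+q^\pi_{\rm out}$, where $q_{\rm in}^\pi$ has the extra factor $\mathbb I[\pi\in\Pi_\varepsilon,\ D_h\le\varepsilon]$ inside the expectation. By (6) and $|\beta|\varepsilon\le1$,
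$$q^\pi_{\rm in}(x)\sqrt{\mathbb V_xZ^*}\le e\,Z_1^*\,\mathbb I[\pi\in\Pi_\varepsilon]\sqrt{d^\pi(x)v^\pi(x)}.\tag{8}$$

Let $B_\varepsilon=1-e^{-|\beta|\varepsilon}$. Concavity gives $B_\varepsilon\ge B\varepsilon/H$. We claim that
$$\sum_{x\in\mathcal X_h}q_{\rm out}^\pi(x)P_xZ^*\le\Delta^\pi/B_\varepsilon.\tag{9}$$

- If $\pi\in\Pi_\varepsilon$, the claim follows from (6), (7) and the inequality $B_\varepsilon e^{-\beta z}\le|1-e^{-\beta z}|$. This inequality holds for $z>\varepsilon$ and either sign of $\beta$.
- If $\pi\notin\Pi_\varepsilon$, the left side equals $Z_1^*\,\mathbb E_\pi[L_He^{-\beta D_h}]$, which lies between $Z_1^*$ and $Z_1^\pi$. In this case $\Delta^\pi\ge B_\varepsilon\max\{Z_1^*,Z_1^\pi\}$, and the claim follows.

A variable in $[1-B,1]$ with mean $z$ has variance at most $(1-z)(z-1+B)\le B^2z$. Hence (9) implies
$$\sum_xq^\pi_{\rm out}(x)\mathbb V_xZ^*\le BH^2\Delta^\pi/\varepsilon.$$
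By Cauchy–Schwarz, the contribution of $q^k_{\rm out}$ to (5) is at most
$$6\sqrt{\frac{BH^2\Delta^k}{\varepsilon}\cdot\iota\sum_x\frac{d^k(x)}{n^k(x)}}\le\frac{\Delta^k}2+\frac{18BH^2\iota}{\varepsilon}\sum_x\frac{d^k(x)}{n^k(x)}.$$
Together with (8), this gives
$$\Delta^k\lesssim Z_1^*\,\mathbb I[\pi^k\in\Pi_\varepsilon]\sum_x\sqrt{\frac{\iota\,v^k(x)d^k(x)}{n^k(x)}}+\frac{BH^2\iota}{\varepsilon}\sum_x\frac{d^k(x)}{n^k(x)}+\xi^k.\tag{10}$$

**Step 3: summation.** The mean value theorem gives
$$V_1^*-V_1^\pi\le\frac{\Delta^\pi}{|\beta|\min\{Z_1^*,Z_1^\pi\}}.$$
The minimum is at least $Z_1^*/e$ when $\pi\in\Pi_\varepsilon$, which we use for the first term of (10). It is always at least $e^{-|\beta|H}$, which we use for the other terms. By Cauchy–Schwarz in $k$ and Lemma 1,
$$\sum_x\sum_{k:\pi^k\in\Pi_\varepsilon}\sqrt{\frac{v^k(x)d^k(x)}{n^k(x)}}\le2\sqrt\iota\sum_x\sqrt{\sum_{k:\pi^k\in\Pi_\varepsilon}v^k(x)}\le2\Gamma_\varepsilon\sqrt{\iota K}.$$
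The last step takes $\nu$ in (3) to be the empirical distribution of the policies in the sum. Consequently,
$$\mathrm{Regret}(K)\lesssim\frac{\iota\,\Gamma_\varepsilon\sqrt K}{|\beta|}+\frac{e^{|\beta|H}B}{|\beta|}\Big(H^3\iota\Theta+\frac{SAH^3\iota^2}{\varepsilon}\Big).\tag{11}$$

## 5 MAIN RESULTS

The event of Lemmas 1–3 does not depend on $\varepsilon$. Thus (11) proves our main theorem.

**Theorem 1 (Problem-dependent regret bound).** *Let $\beta\ne0$, $K\ge1$ and $p\in(0,1)$. In every MDP, with probability at least $1-p$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\lesssim\frac{\iota}{|\beta|}\,\Gamma_\varepsilon\sqrt K+\frac{e^{|\beta|H}-1}{|\beta|}\Big(S^2A^2H^5\iota^3+\frac{SAH^3\iota^2}{\varepsilon}\Big)$$
*simultaneously for all $0<\varepsilon\le\varepsilon_0=\min\{H-1,1/|\beta|\}$.*

The algorithm needs neither $\varepsilon$ nor any statistic of the MDP. To compare the bound with (1), define
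$$F(c)=\sum_{h=1}^{H-1}\sqrt{S_hA}\;c_h\prod_{i<h}\sqrt{1+c_i^2}.$$
The next result is proved in Appendix D.

**Corollary 1.1.** *In Theorem 1, $\Gamma_\varepsilon$ may be replaced by any of the following upper bounds:*

*(a) $F(c)$, which is at most $\sqrt{SA}\sum_h\sqrt{\Lambda_{h-1}}\,c_h$;*

*(b) $3(e^{|\beta|(H-1)/2}-1)\sqrt{SAH}$;*

*(c) $\sqrt{SAH\max_{\pi\in\Pi_0}\chi^2(\pi)}$, once $\varepsilon$ is small enough that $\Pi_\varepsilon=\Pi_0$.*

The second expression in (1) is at least $H\max_h\{\Lambda_{h-1}c_h\}\sqrt{SAK}/|\beta|$. Part (a) improves it by at least taking the square root of $\Lambda_{h-1}$.

Part (b) improves the first expression in (1) by a factor of at least order $\sqrt H e^{|\beta|H/2}$. Its exponent corresponds to the one found by Essakine and Vernade (2026) for policy identification. We record it to show that one model-free algorithm improves both halves of (1).

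The statistic $\Gamma_\varepsilon$ can be exponentially smaller than all three bounds. For example, suppose that $P_x$ depends only on the step. The factors of $L_h$ are then independent, so conditioning on $s_h$ removes all but the last one. With $c_0=0$, this gives
$$\Gamma_\varepsilon\le\sqrt{SA}\sum_hc_h\sqrt{1+c_{h-1}^2},\qquad\text{whereas}\qquad\chi^2(\pi^*)=\prod_h(1+c_h^2)-1.$$

We turn to lower bounds. Regard a *Markov reward chain* as an MDP $M$ whose rewards and transitions do not depend on the action. Then $d$, $\omega$ and $c$ are functions of $(h,s)$ alone. The uniform $\nu$ attains the maximum in (3), and for every $\varepsilon$,
$$\Gamma_\varepsilon=\Gamma(M):=\sqrt A\sum_{h,s}\sqrt{d(h,s)}\,\omega(h,s)\,c(h,s).\tag{12}$$
The next theorem and its corollary are proved in Appendices E and F.

**Theorem 2 (Problem-dependent lower bound).** *Let $A\ge2$, and let $M$ be any Markov reward chain. For all sufficiently large $K$, there are MDPs $M_{K,\phi}$, indexed by policies $\phi$, with the following properties.*

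*(a) They have the same rewards and transition supports as $M$. In $M_{K,\phi}$, the policy $\phi$ is optimal and generates exactly the chain $M$.*

*(b) As $K\to\infty$, we have $M_{K,\phi}\to M$ and $\Gamma_\varepsilon(M_{K,\phi})\to\Gamma(M)$ for each fixed $\varepsilon>0$.*

*(c) Every algorithm satisfies*
$$\max_\phi\ \mathbb E_{M_{K,\phi}}\mathrm{Regret}(K)\ge\frac{\Gamma(M)\sqrt K}{32|\beta|}.$$

Thus, whatever law is prescribed for the optimal trajectory, there are MDPs with that law on which Theorem 1 is tight up to a constant multiple of $\iota$. A suitable choice of chain settles the dependence on $c_h$ and $\lambda_h$.

**Corollary 2.1.** *Let $S,A\ge2$, and let $\bar c_1,\dots,\bar c_{H-1}>0$ satisfy $\bar c_h^2\le(e^{|\beta|}-1)/2$. Assume either that $|\beta|\ge1$, or that $|\beta|H\ge4$ and all $\bar c_h$ are equal. For sufficiently large $K$, the minimax expected regret $\mathcal R_K$ over either of the classes*
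$$\{M:\lambda_h\le1+\bar c_h^2\text{ for all }h<H\}\ \subseteq\ \{M:c_h\le\bar c_h\text{ for all }h<H\}$$
*satisfies*
$$\frac{F(\bar c)\sqrt K}{|\beta|}\ \lesssim\ \mathcal R_K\ \lesssim\ \frac{F(\bar c)\sqrt K}{|\beta|}\ln(SAHK).$$
*Under the weaker condition $\bar c_h^2\le e^{|\beta|}-1$, the same holds with the lower bound divided by $H$.*

In particular, the correct power of $\Lambda_{h-1}$ is $1/2$. For a fixed bound $\bar c$ on $\max_hc_h$, the regret grows like $(1+\bar c^2)^{H/2}$. This is exponentially larger than the lower bound $\Omega(\bar c\sqrt{SAT}/|\beta|)$ of Hu and Leung. Some restriction on $\bar c$ is needed, because Corollary 1.1(b) has the smaller exponential rate once $1+\bar c^2>e^{|\beta|}$.

It remains to discuss the additive term. For $\beta>0$, the constant in Inequality (19) of Hu and Leung contains the factor $e^{6\beta H}(e^{\beta H}-1)/\beta$. Ours contains only $(e^{|\beta|H}-1)/|\beta|$, and Appendix G shows that this exponential order is necessary.

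**Theorem 3 (The additive term).** *Let $S\ge3$, $A\ge2$ and $R_0=(e^{|\beta|(H-1)}-1)/(12|\beta|)$. No algorithm has both of the following guarantees, each with probability at least $3/4$ for all large $K$: regret $o(K)$ in each MDP, and regret at most $R_0$ in each MDP with $c_1=\dots=c_H=0$.*

## 6 CONCLUSIONS

The leading term of risk-sensitive regret can be bounded through the coefficients of variation alone, and they compound as $\prod_i\sqrt{1+c_i^2}$. A model-free algorithm attains this rate without knowing them and adapts to the finer statistic $\Gamma_\varepsilon$.

Some questions remain open. Our lower bounds require large $K$ and concern agents that use a Markov policy within each episode. We prove local optimality of $\Gamma_\varepsilon$ around Markov reward chains, and do not claim it around every MDP. We have not optimized the factor $S^2A^2H^5$ in the additive term.

## A PROOF OF LEMMA 1

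### A.1 The Good Event

Give each $x$ an independent sequence of i.i.d. draws from $P_x$, and let its $j$th visit use the $j$th draw. Conditionally on the history before any episode, the unused draws are still i.i.d. We require three families of inequalities.

**(E1) Blocks.** Fix $x\in\mathcal X_h$, $t\le K$ and $2\le n\le K$. Evaluate $f=U_{h+1}^{\mathrm{ref},t}$ on the first $n$ draws that are unused at the start of episode $t$. We require
$$|\hat f-P_xf|\le\sqrt{\frac{2\iota\mathbb V_xf}{n}}+\frac{B\iota}n,\qquad\Big|\sqrt{\hat{\mathbb V}}-\sqrt{\mathbb V_xf}\Big|\le B\sqrt{\frac{2\iota}{n-1}}.$$
For i.i.d. variables in an interval of length $B$, each inequality fails with probability at most $2e^{-\iota}$. The first is Bernstein's inequality, and the second is Theorem 10 of Maurer and Pontil (2009).

**(E2) Stages.** Fix $x\in\mathcal X_h$, an episode $k_0\le K$ and a stage index at most $K$. Condition on the history before $k_0$, and suppose that an epoch starts there. Let $s_1',\dots,s_m'$ be the draws that the stage would use if completed. For each
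$$g\in\{f_x^{k_0}-U^*_{h+1},\ \ f_x^{k_0}-\bar U^{k_0}_{h+1}\}$$
whose values lie in $[0,B]$, we require
$$\Big|\frac1m\sum_ig(s_i')-P_xg\Big|\le b\big(g(s_1'),\dots,g(s_m')\big).$$
The first entry of $b$ is covered by Hoeffding's inequality. For the second, $e^{z-z^2}\le1+z$ on $[-1/2,1/2]$ gives $P_xe^{\pm\eta g-\eta^2g^2}\le e^{\pm\eta P_xg}$, and Markov's inequality applies. The failure probability is at most $4e^{-\iota}$ for each $g$.

**(E3) Nonnegative sums.** Let $X_k\in[0,a]$ be adapted, with conditional means $\bar X_k$. Each of
$$\sum_k\bar X_k\le2\sum_kX_k+2a\iota,\qquad\sum_kX_k\le2\sum_k\bar X_k+a\iota$$
fails with probability at most $e^{-\iota}$. Indeed, by convexity the conditional mean of $e^{\pm X_k/a}$ is at most $\exp((e^{\pm1}-1)\bar X_k/a)$. We require the $|\mathcal X|+3H+1$ instances used below and in Appendices B and C. Their boundedness holds on every run, since $W$ stays in $[u^-,u^+]$.

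The total failure probability is at most $(12|\mathcal X|K^2+5|\mathcal X|)e^{-\iota}\le p$.

### A.2 Counts and Block Estimates

Apply (E3) to $X_k=\mathbb I[x_h^k=x]/n^k(x)$. Its sum is at most $1+\ln K\le\iota$, so $\sum_kd^k(x)/n^k(x)\le4\iota$.

Before the first visit to $x$, we have $\theta^k(x)\in[0,B]$. Afterwards, let $n$ be the size of its last completed block. If $n\ge2$, then (E1) gives
$$\Big|\sqrt{2\hat{\mathbb V}\iota/n}-\sqrt{2\iota\mathbb V_xf_x^k/n}\Big|\le3B\iota/n,$$
and therefore
$$0\le\theta^k(x)\le3\sqrt{\iota\mathbb V_xf_x^k/n}+8B\iota/n.$$
For $n=1$ this is immediate. Since $n^k(x)\le4n$, the stated bound on $\theta^k$ follows.

### A.3 Optimism

We use induction over epochs. Suppose $W^{k_0}\ge W^*$ at the start of an epoch, as is true initially. Drop the superscripts from $f_x$, $\theta$, $\bar W$ and $\bar U$.

Since $\theta\ge0$, backward induction in (4) gives $W^*\le\bar W\le W^{k_0}$. Archived values are earlier values of $U$, so $f_x\ge U_{h+1}^{k_0}$. Hence
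$$0\le\bar g:=f_x-\bar U_{h+1}\le g^*:=f_x-U^*_{h+1}\le B,$$
and (E2) applies to both functions.

We now show $W^k\ge\bar W$ by induction within the epoch. Consider a stage of $x$ that has just been completed, and let $\mathcal T$ be its set of $m$ episodes. For $i\in\mathcal T$, put $\bar g_i=\bar g(s_{h+1}^i)$. By the induction hypothesis, the stage's samples satisfy
$$0\le g_i=(f_x-U^i_{h+1})(s^i_{h+1})\le\bar g_i.$$
The function
$$\frac1m\sum_iz_i-b(z)=\max\Big\{\frac1m\sum_iz_i-B\sqrt{\frac\iota m},\ \ \frac1m\sum_i(z_i-\eta z_i^2)-\frac\iota{\eta m}\Big\}$$
is nondecreasing in each coordinate on $[0,B]^m$. By (E2), its value at $(\bar g_i)$ is at most $P_x\bar g$. The same therefore holds at $(g_i)$, and
$$y\ge\mu(x)-P_x\bar g=P_x\bar U+\theta(x).\tag{13}$$
It follows that $\gamma(x)y\ge\bar W(x)\ge u^-$. The update preserves $W\ge\bar W\ge W^*$, including at the end of the epoch. This completes both inductions. It also shows that the clipping is inactive, so $W(x)\le\gamma(x)y$ after the update. ∎

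## B PROOF OF LEMMA 2

**Stage averages.** Let $\mathcal T_h^k$ be the last stage of $x_h^k$ completed before episode $k$ in the current epoch, and let $m_h^k$ be its length. If there is none, put $\mathcal T_h^k=\emptyset$ and $m_h^k=1$. For $z\in\mathbb R^K$, define
$$(\mathsf A_hz)^k=\frac1{m_h^k}\sum_{i\in\mathcal T_h^k}z^i.$$
The rows of $\mathsf A_h$ sum to at most one. A stage is used only by the visits of the next stage, so the columns sum to at most $1+1/H$. Hence $\mathsf A_h$ has norm at most $1+1/H$ on both $\ell_1$ and $\ell_2$.

There are at most $1+SAH\log_2(K+1)$ epochs. Since $m_{i+1}\ge(1+\frac1{2H})m_i$, each triple has at most $1+3H\ln K$ completed stages per epoch. Its first stage contributes at most $H$ to $\sum_k1/m_h^k$, and each later stage contributes at most 2. Thus
$$\sum_k1/m_h^k\lesssim SA\cdot SAH\iota\cdot H\iota=\Theta.\tag{14}$$

**Value errors.** Let $\delta_h^k=(U_h^k-U_h^*)(s_h^k)\in[0,B]$. Suppose $\mathcal T=\mathcal T_h^k$ is nonempty. Write $x=x_h^k$ and $m=m_h^k$, and let $y$ be the estimate computed from $\mathcal T$. Greediness, (13) and $\gamma\le1$ give
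$$\delta_h^k\le W^k(x)-W^*(x)\le y-P_xU^*=\theta^k(x)+P_xg^*-\frac1m\sum_{i\in\mathcal T}g_i+b\big((g_i)_{i\in\mathcal T}\big).$$
We have $g^*(s^i_{h+1})-g_i=\delta^i_{h+1}$. Applying (E2) to $g^*$ therefore yields
$$\delta_h^k\le(\mathsf A_h\delta_{h+1})^k+\theta^k(x)+2B\sqrt{\iota/m}.$$
Since $m\le n^k(x)$, Lemma 1 gives $\theta^k(x)\le38B\sqrt{\iota/m}$ when $m\ge\iota$. If $m<\iota$ or $\mathcal T$ is empty, use $\delta_h^k\le B$. In all cases,
$$\delta_h^k\le(\mathsf A_h\delta_{h+1})^k+40B\sqrt{\iota/m_h^k}.$$
Take $\ell_2$ norms and iterate from $\delta_{H+1}=0$. By (14),
$$\sum_k(\delta_h^k)^2\lesssim B^2H^2\iota\Theta.\tag{15}$$

**Reference errors.** Both $U^k-U^*$ and $U^{\mathrm{ref},k}-U^*$ are nonnegative and nonincreasing in $k$. At the $i$th visit to $(h,s)$, the reference is no larger than the value $U_h(s)$ at its $\lceil i/2\rceil$th visit. Therefore
$$\sum_k(U_h^{\mathrm{ref},k}-U_h^*)(s_h^k)^2\le2\sum_k(\delta_h^k)^2.$$
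Use this at step $h+1$, where both sides vanish if $h=H$. By (15) and (E3), conditioning on the history up to $x_h^k$,
$$\sum_kP_{x_h^k}(U^{\mathrm{ref},k}_{h+1}-U_{h+1}^*)^2\lesssim B^2H^2\iota\Theta.$$

At the $i$th visit to $x$, with $i\ge2$, the time stamp $t(x)$ is no earlier than the episode of its $\lceil i/4\rceil$th visit. Hence
$$\sum_kw^k(x_h^k)\le SAB^2+4\sum_kP_{x_h^k}(U^{\mathrm{ref},k}_{h+1}-U_{h+1}^*)^2\lesssim B^2H^2\iota\Theta.$$
Given the history up to $x_h^k$, the mean of $\zeta_h^k$ is $w^k(x_h^k)$. Given the history before episode $k$, the mean of $w^k(x_h^k)$ is $\sum_{x\in\mathcal X_h}d^k(x)w^k(x)$. Two more applications of (E3) finish the proof. ∎

## C PROOF OF LEMMA 3

Put $\psi_h^k=\psi^k(x_h^k)\in[0,B]$ and $\psi_{H+1}^k=0$. We claim that
$$\psi_h^k\le(\mathsf A_h\psi_{h+1})^k+2\eta(\mathsf A_h\zeta_h)^k+\frac{2\iota}{\eta m_h^k}.\tag{16}$$
If $\mathcal T_h^k$ is empty, the last term exceeds $B$. If the minimum in (4) at $x=x_h^k$ equals $W^{k_0}(x)$, then $\psi_h^k=0$. In the remaining case, use the notation of Appendices A and B. By (13) and (E2),
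$$\begin{aligned}\psi_h^k&\le y-P_x\bar U-\theta(x)=P_x\bar g-\frac1m\sum_{i\in\mathcal T}g_i+b\big((g_i)_i\big)\\&\le\frac1m\sum_{i\in\mathcal T}(\bar g_i-g_i)+2b\big((\bar g_i)_i\big).\end{aligned}$$
The episodes in $\mathcal T$ belong to the same epoch as $k$. Greediness therefore gives
$$\bar g_i-g_i=(U^i_{h+1}-\bar U_{h+1})(s_{h+1}^i)\le\psi^i_{h+1}.$$
Also $\bar g_i^2\le g^*(s^i_{h+1})^2=\zeta_h^i$. Bounding $b$ by its second entry proves (16).

Sum (16) over $k$, and use Lemma 2, (14) and $\eta=1/(2HB)$:
$$\sum_k\psi_h^k\le\Big(1+\frac1H\Big)\sum_k\psi_{h+1}^k+O(BH\iota\Theta).$$
Iterating and then summing over $h$ gives $\sum_{k,h}\psi_h^k\lesssim BH^3\iota\Theta$.

Finally, apply (E3) to $X_k=\sum_h\min\{B,\max\{0,\psi_h^k\}\}$. On the good event, $\psi^k(x)\in[0,B]$ for every $x$. The conditional mean of $X_k$ is then $\sum_xd^k(x)\psi^k(x)$, and the lemma follows. ∎

## D PROOF OF COROLLARY 1.1

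Let $v_h^\pi=\sum_{x\in\mathcal X_h}v^\pi(x)$. At most $S_hA$ triples are reachable at step $h$. Cauchy–Schwarz in (3) gives
$$\Gamma_\varepsilon\le\sum_h\sqrt{S_hA\max_{\pi}v_h^\pi}\qquad\text{and}\qquad\Gamma_\varepsilon^2\le SAH\max_{\pi\in\Pi_\varepsilon}\sum_hv_h^\pi.\tag{17}$$
By conditional Jensen,
$$v_h^\pi\le\mathbb E_\pi\big[L_h^2c(x_h)^2\,\mathbb I[D_h\le\varepsilon]\big]=\mathbb E_\pi\big[(L_{h+1}-L_h)^2\,\mathbb I[D_h\le\varepsilon]\big].\tag{18}$$

**(a)** Since $\mathbb E_\pi L_{h+1}^2\le(1+c_h^2)\mathbb E_\pi L_h^2$, we get $v_h^\pi\le c_h^2\prod_{i<h}(1+c_i^2)$. Now use (17) and $1+c_i^2\le\lambda_i$.

**(b)** Let $\tau$ be the first step with $D_\tau>\varepsilon$, or $H+1$ if there is none. Martingale increments are orthogonal, so (18) gives $\sum_hv_h^\pi\le\mathrm{Var}_\pi(L_\tau)$.

The first action is deterministic. Thus either $\tau=1$ always, in which case the variance is zero, or $\tau\ge2$ always. In the second case, telescoping gives
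$$\beta^{-1}\ln L_\tau=r(x_1)-V_1^*+\Big(\sum_{i=2}^{\tau-1}r(x_i)+V_\tau^*(s_\tau)+D_{\tau-1}\Big).$$
The bracket lies in $[0,H-1+\varepsilon]$. Hence $L_\tau$ has mean one and lies in some interval $[z,\rho z]$ with $\rho=e^{|\beta|(H-1+\varepsilon)}$. It follows that
$$\mathrm{Var}_\pi(L_\tau)\le(\rho z-1)(1-z)\le\frac{(\rho-1)^2}{4\rho}=\sinh^2(a+a'),$$
where $a=|\beta|(H-1)/2$ and $a'=|\beta|\varepsilon/2\le\min\{a,1/2\}$. Finally,
$$\sinh(a+a')\le e^{a'}(e^a-1)+(e^{a'}-1)\le3(e^a-1),$$
and (17) applies.

**(c)** For an optimal policy, (7) forces $D_H=0$ almost surely. Then $L_\tau=e^{\beta R}/\mathbb E_\pi e^{\beta R}$, whose variance is $\chi^2(\pi)$. ∎

## E PROOF OF THEOREM 2

We hide one good action at every state and apply the bandit argument of Auer et al. (2002) to each state separately. The quantities $d,\omega,c,\ell,P_z$ refer to $M$.

**Construction.** Let $\mathcal Z$ be the set of $z=(h,s)$ with $d(z)c(z)>0$. For $z\in\mathcal Z$, put
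$$t_z=\frac14\sqrt{\frac{A}{Kd(z)}},\qquad P_z'(s')=P_z(s')\Big(1-\mathrm{sgn}(\beta)\,t_z\frac{\ell_z(s')-1}{c(z)}\Big).$$
For large $K$, this is a distribution with the same support as $P_z$. Direct calculation gives
$$\mathrm{KL}(P_z'\|P_z)\le\sum_{s':P_z(s')>0}\frac{(P_z'(s')-P_z(s'))^2}{P_z(s')}=t_z^2,\qquad P_z'U^*=P_zU^*-t_zc(z)P_zZ^*.$$
In $M_{K,\phi}$, the action $\phi(z)$ uses $P_z$ and every other action uses $P_z'$. Nothing changes outside $\mathcal Z$. By backward induction, $U^*$ is unchanged and $\phi$ is optimal. This proves (a).

All gaps tend to zero as $K\to\infty$. Eventually every policy belongs to $\Pi_\varepsilon$ and $D_H\le\varepsilon$ on every trajectory. The supports are fixed, so each $v^\pi(x)$ converges to its value in $M$. This proves (b).

**Cost of wrong actions.** Let $q_\phi^\pi(z)$ be the weight $q^\pi$ of the triple $(z,\pi(z))$ in $M_{K,\phi}$. Iterating (2) gives
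$$\Delta^\pi=\sum_{z\in\mathcal Z}q_\phi^\pi(z)\,t_zc(z)P_zZ^*\,\mathbb I[\pi(z)\ne\phi(z)].$$
As $K\to\infty$, we have $Z_1^\pi\to Z_1^*$. By (6), we also have $q_\phi^\pi(z)P_zZ^*/Z_1^*\to d(z)\omega(z)>0$. These limits are uniform over the finitely many $\pi,\phi,z$. Since $V_1^*-V_1^\pi\ge\Delta^\pi/(|\beta|\max\{Z_1^*,Z_1^\pi\})$, for large $K$ we get
$$V_1^*-V_1^\pi\ge\frac1{2|\beta|}\sum_{z\in\mathcal Z}d(z)\omega(z)c(z)\,t_z\,\mathbb I[\pi(z)\ne\phi(z)].\tag{19}$$

**Frequency of wrong actions.** Fix $z\in\mathcal Z$ and the values of $\phi$ away from $z$. Let $\mathbb P_a$ be the law of the interaction when $\phi(z)=a$. Let $\mathbb P_0$ be its law when every action at $z$ uses $P_z'$.

Let $N_a$ count the visits to $(z,a)$, and let $Y_a$ be the fraction of episodes with $\pi^k(z)=a$. For large $K$, every policy visits $z$ with probability at most $2d(z)$ in these MDPs. Hence $\sum_a\mathbb E_0N_a\le2Kd(z)$.

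The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le t_z^2\,\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_aY_a\le\frac1A+\sqrt{\frac{t_z^2Kd(z)}A}=\frac1A+\frac14\le\frac34.$$
For uniformly random $\phi$, the action prescribed at $z$ is therefore wrong in at least $K/4$ episodes in expectation. By (19) and (12), the average expected regret is at least
$$\frac K{8|\beta|}\sum_{z\in\mathcal Z}d(z)\omega(z)c(z)t_z=\frac{\Gamma(M)\sqrt K}{32|\beta|}.$$
This proves (c). ∎

## F PROOF OF COROLLARY 2.1

The inclusion follows from $1+c_h^2\le\lambda_h$. The upper bound follows from Corollary 1.1(a) with $\varepsilon=\varepsilon_0$ and $p=1/K$, since the additive term is $o(\sqrt K)$ uniformly over all MDPs. For the lower bound, we apply Theorem 2 to the following chain.

**The chain.** There are $S-1$ live states, including $s_1$, and one absorbing dead state. At step $h<H$, a live state moves to a uniformly random live state with probability $p_h=1/(1+\bar c_h^2)$. Otherwise it moves to the dead state.

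If $\beta>0$, live states pay 1 and the dead state pays 0. If $\beta<0$, these rewards are exchanged. With $G=e^{|\beta|}$, in both cases $\gamma=1$ at live states and $\gamma=1/G$ at the dead state. Under either condition on $\bar c_h$, we have $Gp_h\ge1$.

**Per-step statistics.** Let $\rho_h$ be the ratio of $Z^*_h$ at a live state to $Z^*_h$ at the dead state. Then $\rho_H=G$ and
$$\rho_h-1=G-1+Gp_h(\rho_{h+1}-1).$$
For $h<H$, it follows that $\rho_{h+1}\ge G$ and $\rho_{h+1}-1\ge|\beta|(H-h)$. Moreover,
$$\lambda_h=\frac{\rho_{h+1}}{p_h\rho_{h+1}+1-p_h}<1+\bar c_h^2.$$
The inequality is strict, and $\lambda_h$ is continuous when the supports are fixed. So the MDPs of Theorem 2 belong to the smaller class for large $K$. At a live state,
$$c(h,s)=\bar c_h\frac{\rho_{h+1}-1}{\rho_{h+1}+\bar c_h^2}\ge\frac{\bar c_h}4\min\{1,|\beta|(H-h)\}.\tag{20}$$

**Weights.** Consider the tilted law of the trajectory, with density $L_H=\prod_h\gamma(x_h)/Z_1^*$. Its state marginals are $d(h,s)\omega(h,s)$. Relative to staying live through step $H$, the tilted probability that the last live step is $j<H$ equals
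$$(1-p_j)\prod_{i=j}^{H-1}(Gp_i)^{-1}.$$
Each ratio is at most one, so staying live has tilted probability at least $1/H$.

If $\bar c_i^2\le(G-1)/2$ for all $i$, put $\kappa=2G/(G+1)$. Then $Gp_i\ge\kappa$ and $1-p_j\le\kappa-1$. The ratios sum to at most $(\kappa-1)\sum_{n\ge1}\kappa^{-n}=1$, so staying live has tilted probability at least $1/2$.

At step $h$, at least $S_h/2$ live states are reachable, and they share the probability $\prod_{i<h}p_i$ equally. Under the stronger condition, (12) and (20) therefore give
$$\Gamma(M)\gtrsim\sum_{h<H}\min\{1,|\beta|(H-h)\}\,\sqrt{S_hA}\;\bar c_h\prod_{i<h}\sqrt{1+\bar c_i^2}.\tag{21}$$
Under the weaker condition, the same holds with an extra factor $1/H$.

**Removing the minimum.** If $|\beta|\ge1$, the sum in (21) equals $F(\bar c)$. Otherwise $|\beta|H\ge4$ and the $\bar c_h$ are equal. Let $n=\lceil1/|\beta|\rceil\le H/2$. The minimum equals one for $h\le H-n$. Each term of $F(\bar c)$ with $h>H-n$ is at most $G^{(n-1)/2}\le\sqrt e$ times the term with index $h-n+1\in[2,H-n]$. The sum in (21) is thus at least $F(\bar c)/(1+\sqrt e)$. Theorem 2 completes the proof. ∎

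## G PROOF OF THEOREM 3

Both constructions use absorbing states $s_+$ and $s_-$, which pay 1 and 0 respectively at steps $2,\dots,H$. At step 1, all states behave like $s_1$. Any unused states behave like $s_-$ afterwards.

**Case $\beta<0$.** Let $\rho=e^{-|\beta|(H-1)}$. At step 1, every action pays 0. It leads to a third state $s_\circ$ with probability $\rho$, and to $s_+$ otherwise. In instance $j\in\{1,2\}$, action $j$ at $s_\circ$ pays 1 and leads to $s_+$. Every other action there pays 0 and leads to $s_-$.

Since $V_2^*(s_\circ)=V_2^*(s_+)$, all $c_h$ vanish. A policy with a wrong action at $(2,s_\circ)$ has regret
$$\ln(2-\rho)/|\beta|\ge(1-\rho)\ln2/|\beta|.$$
Let $n=\lceil1/(4\rho)\rceil\le K$. With probability at least $3/4$, the first $n-1$ episodes miss $s_\circ$. On this event, $(\pi^1,\dots,\pi^n)$ has the same law in both instances, and at least half of these policies are wrong for one of them. So in some instance, with probability at least $3/8$, the regret is at least
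$$\frac{(1-\rho)\ln2}{8\rho|\beta|}>R_0.$$
This contradicts the second guarantee.

**Case $\beta>0$.** Let $\alpha=\frac12\min\{1,1/\beta\}$. At step 1 of $M_0$, action 1 pays $\alpha$, the other actions pay 0, and all actions lead to $s_-$. All $c_h$ vanish in $M_0$. The MDP $M_1$ differs only in that the other actions lead to $s_+$ with probability
$$\rho=\frac{e^{2\beta\alpha}-1}{e^{\beta(H-1)}-1}\le\min\Big\{1,\frac{\alpha}{3R_0}\Big\}.$$
Their value in $M_1$ is $2\alpha$.

By the second guarantee, with probability at least $3/4$ in $M_0$, these actions are taken at step 1 at most $R_0/\alpha$ times. The likelihood of any such history in $M_1$ is at least $1-\rho R_0/\alpha\ge2/3$ times its likelihood in $M_0$. Hence, with probability at least $1/2$, the regret in $M_1$ is at least $\alpha K-R_0$. This contradicts the first guarantee. ∎
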